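# Frequency Domain Regression with Aggregated Data: A Short Proof via Plancherel's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhowmik, Ghosh and Koyejo bounded the generalisation error of linear regression fitted at random frequencies, both for exact Fourier transforms and for transforms reconstructed from aggregated data. We derive both bounds from Plancherel's identity on a fixed window and one scalar concentration inequality. The signals need a constant second moment matrix, but no spectral assumptions. For aggregated data we keep the original assumptions of independent sub-Gaussian sources, bounded parameters, and an aggregation rate above twice the frequency cutoff. Our failure probabilities are exponential in the numbers $D$ of frequencies and $N$ of sources. The quadratic exponents printed in the original follow if the hidden constant may depend on the chosen $D$. For aggregated data, they cannot hold uniformly in $D$ and $N$.

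## I Matrix Formulation in the Frequency Domain

The loss of a linear predictor with features $x(t)\in\mathbb R^d$ and target $y(t)$ is a quadratic form. With $z=(x,y)$ and $v_\beta=(\beta,-1)$,

$$
L(\beta)=E|x(t)^\top\beta-y(t)|^2=v_\beta^\top\Sigma v_\beta,\qquad \Sigma=E[z(t)z(t)^\top].\tag{1}
$$

Let $\beta^*$ minimise $L$. The estimator $\hat\beta$ of Bhowmik, Ghosh and Koyejo [1] takes Fourier transforms over $[-T,T]$ and performs least squares at $D$ random frequencies in $(-\omega_0,\omega_0)$.

We consider their two theorems in the form derived in the supplement to [1]. The first concerns exact transforms. For all $\xi_1,\xi_2\in(0,1)$, it provides $T,\omega_0,D$ such that

$$
L(\hat\beta)<(1+\xi_1)\big(L(\beta^*)+\xi_2\big),\tag{2}
$$

with failure probability printed as $e^{-O(D^2\xi_2^2)}$. The second concerns $N$ sources whose slowest aggregation rate satisfies $\omega_s>2\omega_0$. It gives

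$$
L(\hat\beta)<(1+\xi_1)\big(L(\beta^*)+\xi_2+\xi_3+e^{-O((\omega_s-2\omega_0)^2)}\big),\tag{3}
$$

with failure probability printed as $e^{-O(D^2\xi_2^2)}+e^{-O(N^2\xi_3^2)}$.

The argument in [1] goes through the power spectral density of the residual. It needs a limit $T\to\infty$ that is uniform in frequency, and then a term-by-term estimate of an infinite series of aliases. We avoid both steps. Plancherel's identity already recovers $\Sigma$ exactly for every finite $T$. Aggregation replaces a signal by a step function, and for large $\omega_0$ the condition $\omega_s>2\omega_0$ forces the two to be close in $L^2$. What remains is to estimate the entries of one matrix. This controls all $\beta$ at once, including the random $\hat\beta$.

The ingredients are classical. The invariance of least squares under the Fourier transform underlies Engle's band spectrum regression [2]. Geweke [3] studied regression under increasingly fine aggregation. Passing from an approximate Gram matrix to an approximate minimiser is the subspace embedding argument of randomised linear algebra [4, 5].

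Section II contains the complete proofs. Section III, on which they do not depend, recovers the explicit aliasing rate at a fixed cutoff and examines the printed exponents.

## II Proofs of Main Results

Write $m=d+1$ and $\mathcal Ff(\omega)=\int f(t)e^{-\iota\omega t}dt$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|$. The setup is as follows.

**(i).** The real process $z$ is jointly measurable, and $\Sigma$ in (1) is finite and independent of $t$. Weak stationarity is more than we need. We put $f_i=z_i\mathbf 1_{[-T,T]}$, $Z_i=\mathcal Ff_i$ and $Z=(X,Y)$.

**(ii).** A grid of period $h>0$ partitions $\mathbb R$ into intervals $I_k$ of length $h$, with midpoints $t_k$. The transform reconstructed from the aggregates on this grid is

$$
R_hf(\omega)=\frac1{U_h(\omega)}\sum_k e^{-\iota\omega t_k}\int_{I_k}f,\qquad U_h(\omega)=\frac{\sin(\omega h/2)}{\omega h/2}.
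$$

This is the reconstruction of [1], normalised so that its unaliased term is $\mathcal Ff$. Period $0$ means no aggregation, with $R_0=\mathcal F$ and $U_0=1$.

**(iii).** Each coordinate has its own grid, with period $h_i$ and arbitrary offset. As in [1], reconstruction is applied to the windowed signal: $\hat Z_i=R_{h_i}f_i$ and $\hat Z=(\hat X,\hat Y)$. Let $\omega_s=2\pi/\max_i h_i$, and call the grids *admissible* if $\omega_s>2\omega_0$. In that case

$$
h_i<\pi/\omega_0,\qquad 2/\pi\le U_{h_i}(\omega)\le1\quad\text{for }|\omega|\le\omega_0.\tag{4}
$$

**(iv).** The sample $\Omega$ consists of $D$ independent uniform points of $(-\omega_0,\omega_0)$. The sources $z^1,\dots,z^N$ are independent copies of $z$, independent of $\Omega$. The symbol $E$ averages over the signals with $\Omega$ held fixed.

**(v).** For Theorem 2 only, the signals are sub-Gaussian: for some $\sigma$, we have $Ee^{|z(t)|^2/\sigma^2}\le2$ for all $t$. Also, $\beta$ ranges over a compact set $B$ containing $\beta^*$.

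**Theorem 1 (exact transforms).** *Assume (i) and (iv), and let $T,\xi_1>0$. For every sufficiently large $\omega_0$ there is $c>0$ such that, for all $D$, the following holds with probability at least $1-2m^2e^{-cD}$. Every*

$$
\hat\beta\in\arg\min_{\beta\in\mathbb R^d}\sum_{\omega\in\Omega}E|X(\omega)^\top\beta-Y(\omega)|^2
$$

*satisfies $L(\hat\beta)\le(1+\xi_1)L(\beta^*)$.*

**Theorem 2 (aggregated data).** *Assume (i)–(v), and let $T>0$ and $\xi\in(0,1)$. For every sufficiently large $\omega_0$ there is $c>0$ such that, for all admissible grids, all $D,N$ and all $\xi_2,\xi_3\in(0,1)$, the following holds with probability at least $1-2m^2(e^{-cD\xi_2^2}+e^{-cN\xi_3^2})$. Every*

$$
\hat\beta\in\arg\min_{\beta\in B}\sum_{j=1}^N\sum_{\omega\in\Omega}|\hat X^j(\omega)^\top\beta-\hat Y^j(\omega)|^2
$$

*satisfies $L(\hat\beta)\le L(\beta^*)+\xi+\xi_2+\xi_3$.*

Theorem 1 implies (2). Theorem 2, with both $\xi$ and $\xi_2$ replaced by $\xi_2/2$, implies (3) even without its last term. The threshold for $\omega_0$ and the constant $c$ do not depend on the grids.

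Both theorems follow by comparing $\Sigma$ with averages of the positive semidefinite matrix

$$
W(\omega)=\frac{\omega_0}{2\pi T}\operatorname{Re}\big(\hat Z(\omega)\hat Z(\omega)^*\big),
$$

where $\hat Z^*$ is the conjugate transpose. These averages are

$$
G=\frac1{2\omega_0}\int_{-\omega_0}^{\omega_0}EW(\omega)\,d\omega,\qquad
S=\frac1D\sum_{\omega\in\Omega}EW(\omega),\qquad
\hat S=\frac1{ND}\sum_{j=1}^N\sum_{\omega\in\Omega}W^j(\omega).
$$

Up to positive factors, the objective in Theorem 1 is $v_\beta^\top Sv_\beta$ with all periods $0$, and the objective in Theorem 2 is $v_\beta^\top\hat Sv_\beta$.

**Lemma 1.** *For fixed $T$, we have $G\to\Sigma$ as $\omega_0\to\infty$, uniformly over admissible grids.*

*Proof.* It suffices to follow an arbitrary sequence of cutoffs $\omega_0\to\infty$ and admissible grids. By (4), the periods tend to $0$.

Let $f\in L^2$ be supported in $[-T,T]$. Let $Q_hf$ replace $f$ by its mean on each cell, with $Q_0f=f$. Then $Q_hf\to f$ in $L^2$. Indeed, this holds for continuous compactly supported functions by uniform continuity, such functions are dense, and $Q_h$ is a contraction.

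Integrating cell by cell gives $\mathcal FQ_hf=U_h^2R_hf$. Let $\chi$ be the indicator of $(-\omega_0,\omega_0)$, and let $\mu$ equal $U_h^{-2}$ on that interval and $0$ elsewhere. Then $0\le\mu\le\pi^2/4$ and $\mu\to1$ pointwise. By Plancherel's identity and dominated convergence,

$$
\chi R_hf-\mathcal Ff=\mu\,\mathcal F(Q_hf-f)+(\mu-1)\mathcal Ff\longrightarrow0\quad\text{in }L^2.
$$

Moreover,

$$
\|\chi R_hf\|_2=\|\mu\,\mathcal FQ_hf\|_2\le\tfrac{\pi^2}4\|\mathcal Ff\|_2.\tag{5}
$$

Apply this to the random functions $f_i$. Since $E\|f_i\|_2^2=2T\Sigma_{ii}<\infty$, (5) and dominated convergence give $E\|\chi\hat Z_i-Z_i\|_2^2\to0$. Inner products therefore converge, and Plancherel's identity yields

$$
G_{il}\longrightarrow\frac1{4\pi T}\operatorname{Re}E\int_{\mathbb R}Z_i\overline{Z_l}\,d\omega
=\frac1{2T}\int_{-T}^TE[z_i(t)z_l(t)]\,dt=\Sigma_{il}.\qquad\square
$$

For the sampling error we use Bernstein's inequality [6, §§2.7–2.8]. It states that if $V_1,\dots,V_n$ are independent copies of a real variable $V$ with $\mathbb Ee^{|V|/\kappa}\le2$, then

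$$
\Pr\Big(\Big|\frac1n\sum_kV_k-\mathbb EV\Big|>s\Big)\le2\exp\big(-c_0n\min\{s^2/\kappa^2,\ s/\kappa\}\big)\tag{6}
$$

for all $s>0$, where $c_0>0$ is absolute.

**Lemma 2.** *Given $T$ and $\omega_0$, there is $c>0$ such that, for all admissible grids, all $D,N$ and all $\eta\in(0,1]$,*

$$
\Pr(\|S-G\|>\eta)\le2m^2e^{-cD\eta^2},
$$

*and, under (v),*

$$
\Pr(\|\hat S-S\|>\eta)\le2m^2e^{-cN\eta^2}.
$$

*Proof.* Put $A=\frac1{2T}\int_{-T}^T|z(t)|^2dt$. For $|\omega|<\omega_0$, (4) gives $|\hat Z_i(\omega)|\le\frac\pi2\int_{-T}^T|z_i|$. By Cauchy–Schwarz, $|\hat Z(\omega)|^2\le\pi^2T^2A$. Hence every entry of $W(\omega)$ is at most $2\omega_0TA$ in absolute value.

Thus $S$ averages $D$ i.i.d. matrices with mean $G$ and entries bounded by the constant $2\omega_0T\operatorname{tr}\Sigma$. Given $\Omega$, the matrix $\hat S$ averages $N$ i.i.d. matrices with mean $S$ and entries bounded by $2\omega_0TA^j$. Under (v), Jensen's inequality in $t$ gives $Ee^{A/\sigma^2}\le2$. In both cases, apply (6) with $s=\eta/m$ and take a union bound over the $m^2$ entries. $\square$

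### IIa Proof of Theorem 1

Set all periods to $0$. We may assume $\Sigma\ne0$, since otherwise $L\equiv0$. Let $\lambda$ be the least positive eigenvalue of $\Sigma$, and put $\delta=\xi_1/(2+\xi_1)$. For large $\omega_0$, Lemmas 1 and 2 give $\|S-\Sigma\|\le\delta\lambda$ with the stated probability.

If $\Sigma u=0$, then $E|u^\top Z(\omega)|^2\le(2T)^2u^\top\Sigma u=0$. Since $S$ is positive semidefinite, $Su=0$. The symmetric matrix $S-\Sigma$ therefore vanishes on $\ker\Sigma$, so $|v^\top(S-\Sigma)v|\le\delta\,v^\top\Sigma v$ for every $v$. It follows that

$$
(1-\delta)L(\hat\beta)\le v_{\hat\beta}^\top Sv_{\hat\beta}\le v_{\beta^*}^\top Sv_{\beta^*}\le(1+\delta)L(\beta^*).
$$

Finally, $(1+\delta)/(1-\delta)=1+\xi_1$. $\blacksquare$

### IIb Proof of Theorem 2

Put $K=2\max_{\beta\in B}|v_\beta|^2\ge2$. For large $\omega_0$, Lemma 1 gives $\|G-\Sigma\|\le\xi/K$. Lemma 2 gives $\|S-G\|\le\xi_2/K$ and $\|\hat S-S\|\le\xi_3/K$ with the stated probability. Since $\hat\beta$ minimises $v_\beta^\top\hat Sv_\beta$ over $B$,

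$$
L(\hat\beta)-L(\beta^*)\le v_{\hat\beta}^\top(\Sigma-\hat S)v_{\hat\beta}+v_{\beta^*}^\top(\hat S-\Sigma)v_{\beta^*}
\le K\|\hat S-\Sigma\|\le\xi+\xi_2+\xi_3.\qquad\blacksquare
$$

**Remark.** If $E[x(t)x(t)^\top]$ is invertible, the constraint on $\beta$ can be dropped. Apply the theorem to the compact ellipsoid $B=\{L\le L(\beta^*)+4\}$. On the event above, all minimisers over $B$ lie in its interior. By convexity they are exactly the unconstrained minimisers.

## III Discussion: Decay Rates and Exponents

### IIIa Aliasing at a Fixed Cutoff

Theorem 2 absorbs aliasing into $\xi$ by taking $\omega_0$ large. When a spectral density exists, one can instead keep any given cutoff, let $T$ grow, and obtain the explicit aliasing term of [1]. Bounding aliasing by a spectral tail is a classical idea in sampling theory [7].

Suppose that $E[z(t)z(s)^\top]=\int e^{\iota\nu(t-s)}P(\nu)\,d\nu$, where $P$ is integrable and Hermitian positive semidefinite. Put

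$$
\Sigma_0=\operatorname{Re}\int_{|\nu|<\omega_0}P(\nu)\,d\nu,\qquad
\alpha=\int_{|\nu|\ge\omega_s-\omega_0}\operatorname{tr}P(\nu)\,d\nu.
$$

**Proposition 3.** *Under this assumption, for fixed $\omega_0$ and fixed admissible grids, $\limsup_{T\to\infty}\|G-\Sigma_0\|\le7\alpha$.*

*Proof.* Let $e_\nu(t)=e^{\iota\nu t}\mathbf 1_{[-T,T]}(t)$. By Fubini's theorem,

$$
G_{il}=\operatorname{Re}\int P_{il}(\nu)\,q_{il}(\nu)\,d\nu,\qquad
q_{il}(\nu)=\frac1{4\pi T}\int_{-\omega_0}^{\omega_0}R_{h_i}e_\nu\,\overline{R_{h_l}e_\nu}\,d\omega.
$$

By (5), $|q_{il}|\le\pi^4/16<7$. As $\|P\|\le\operatorname{tr}P$, the range $|\nu|\ge\omega_s-\omega_0$ contributes at most $7\alpha$ in norm.

Now fix $|\nu|<\omega_s-\omega_0$ and a period $h=h_i>0$. Summing a geometric progression shows that the cells contained in $[-T,T]$ contribute to $(R_h-\mathcal F)e_\nu(\omega)$ at most

$$
h\,\frac{|U_h(\nu)/U_h(\omega)-U_h(\nu-\omega)|}{|\sin((\nu-\omega)h/2)|}
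$$

in absolute value. For $|\omega|\le\omega_0$ we have $|\nu-\omega|h/2<\pi$. The only possible zero of the denominator is therefore a simple one at $\omega=\nu$, where the smooth difference in the numerator also vanishes. So this expression is bounded on $[-\omega_0,\omega_0]$, independently of $T$. The same is true of the contribution of the at most two boundary cells.

By Cauchy–Schwarz, replacing each $R_{h_i}$ by $\mathcal F$ changes $q_{il}(\nu)$ by $O(T^{-1/2})$. Hence, for $|\nu|\ne\omega_0$,

$$
q_{il}(\nu)=\int_{T(-\omega_0-\nu)}^{T(\omega_0-\nu)}\frac{\sin^2u}{\pi u^2}\,du+o(1)\longrightarrow\mathbf 1_{\{|\nu|<\omega_0\}}.
$$

Dominated convergence on $|\nu|<\omega_s-\omega_0$ finishes the proof. $\square$

Assume (v), and suppose that $\theta<1$ bounds the fraction of residual power outside the band:

$$
(1-\theta)L(\beta)\le v_\beta^\top\Sigma_0v_\beta\le L(\beta)\qquad(\beta\in B).
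$$

This is the role of $\xi_{\omega_0}$ in [1]. Repeat Section IIb with $\Sigma_0$ in place of $\Sigma$ and Proposition 3 in place of Lemma 1. For all sufficiently large $T$, with a probability bound of the form in Theorem 2,

$$
L(\hat\beta)\le\frac{L(\beta^*)+\xi+\xi_2+\xi_3+7K\alpha}{1-\theta}.
$$

Under the decay assumed in [1], namely $\operatorname{tr}P(\nu)\le Ce^{-a(|\nu|-\omega_0)^2}$ for $|\nu|>\omega_0$, we have

$$
\alpha\le C\sqrt{\pi/a}\;e^{-a(\omega_s-2\omega_0)^2}.
$$

After absorbing $\xi$ into $\xi_2$, this is (3) with the original cutoff and the original value $\xi_1=\theta/(1-\theta)$.

### IIIb The Probability Exponents

The exponents $D^2$ and $N^2$ are attributed in [1] to Hoeffding's inequality, which gives $D$ and $N$. Whether the printed bounds hold depends on how their hidden constants are read.

**Constants that may depend on the chosen $T,\omega_0,D$.** Both printed statements then follow from ours. Fix the accuracies and put $n=\min(D,N)$, or $n=D$ for Theorem 1. Our failure probability is at most $4m^2e^{-\gamma n}$ for some $\gamma>0$. It is therefore at most $e^{-\gamma n/2}$ once $n\ge n_0$, for a suitable $n_0$.

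Choose any $D\ge n_0$ and put $\gamma'=\gamma/(2D)$. Then $e^{-\gamma n/2}\le e^{-\gamma'n^2}$. This is at most $e^{-\gamma'D^2\xi_2^2}$ when $n=D$, and at most $e^{-\gamma'N^2\xi_3^2}$ when $n=N$. To cover the finitely many $N<n_0$, decrease $\gamma'$ until the sum of these two terms exceeds $1$ for those $N$.

**Constants uniform in $D$, for exact transforms.** The first statement remains true, because it allows $T$ to be chosen. Suppose that $z$ is mean-square continuous, as it is in [1]. For fixed $\omega_0$, Jensen's inequality gives

$$
\sup_{|\omega|\le\omega_0}E\Big|\frac{Z(\omega)}{2T}-z(0)\Big|^2
\le\sup_{|\omega|\le\omega_0,\ |t|\le T}E|z(t)e^{-\iota\omega t}-z(0)|^2\longrightarrow0\qquad(T\to0).
$$

For small $T$, a positive multiple of $S$ is thus within $\delta\lambda$ of $\Sigma$ for every $\Omega$. Section IIa then gives (2) with probability one, for every $D$.

**Constants uniform in $D$ and $N$, for aggregated data.** Read this way, the second statement is false. Take

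$$
x(t)=\sqrt2\cos(\nu t+\phi),\qquad y(t)=s\,x(t),
$$

where $\nu$ is standard normal, $\phi$ is uniform on $[0,2\pi)$, $s$ is a uniform sign, and the three are independent. The process $z$ is bounded, centred and stationary, with covariance function $e^{-\tau^2/2}I_2$ and hence a Gaussian spectral density. Here $L(\beta)=1+\beta^2$ and $\beta^*=0$.

Use $B=[-1,1]$ and the same grid for both coordinates. With probability $2^{-N}$, every source has $s=1$. The objective is then $(\beta-1)^2\sum_{j,\omega}|\hat X^j(\omega)|^2$. The sum is almost surely positive, because $U_h\hat X^j$ is almost surely a nonzero exponential polynomial. Thus $\hat\beta=1$ and $L(\hat\beta)=2$.

This violates (3) whenever $\xi_1,\xi_2,\xi_3\le1/10$ and the grid is fine enough that the aliasing term is at most $1/10$. The failure probability is then at least $2^{-N}$, whatever $T,\omega_0,D$ are. Letting $D=N\to\infty$ rules out a uniform quadratic exponent, and shows that the exponent in Theorem 2 has the best possible order in $N$.
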